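\documentclass[reqno,10pt]{amsart}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}^1}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mres}{\mathbin{\llcorner}}
\DeclareMathOperator{\dive}{div}

\title[Monotonicity of jumps in convex denoising]{Monotonicity of jumps in one-dimensional denoising with general convex regularizers and fidelities}
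\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{26A45, 49J45, 94A12}
\keywords{denoising, linear growth, jump set, Cantor part, regularization parameter}

\begin{document}

\begin{abstract}
In one-dimensional total variation denoising with quadratic fidelity, the jump set and the jump amplitudes of the minimizer are known to be nonincreasing in the regularization parameter. We prove this for every convex regularizer of linear growth and every convex fidelity integrand, with no regularity assumption on the input. We also strengthen the conclusion: the intervals of values spanned by the jumps are nested, and the Cantor part of the derivative changes only by restriction to a subset. The proof exchanges part of the derivative between two minimizers, and uses neither the taut string nor a semigroup property. For quadratic fidelity, the monotonicity of the singular part extends to concave weights and to radial inputs in any dimension. An explicit example shows that it fails for general inputs in every dimension larger than one, already for the Rudin--Osher--Fatemi model.
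\end{abstract}
\maketitle

\section{Introduction}

Variational denoising replaces a signal $f$ by a minimizer of a fidelity term plus $\alpha$ times a regularizer. If the regularizer grows linearly in the derivative, like the total variation (TV) in the model of Rudin, Osher, and Fatemi (ROF) \cite{ROF}, then minimizers may jump, and their jumps represent the edges of the signal. In applications, TV is often replaced by the Huber or the graph length functional to limit staircasing, and the quadratic fidelity by one adapted to impulsive or Poisson noise.

Much is known about how the jumps of a minimizer compare with those of the input \cite{CCN,CL,GL}. Less is known about how two minimizers compare with each other, although this is what decides whether $\alpha$ can be read as a scale. For the ROF model on an interval, Cristoferi, Ferreira, Fonseca, and Iglesias \cite[Theorem~1.2]{CFFI} proved that the minimizers $u_\alpha$ satisfy
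\[
J_{u_{\alpha_2}}\subseteq J_{u_{\alpha_1}}\subseteq J_f\qquad\text{for }0<\alpha_1\le\alpha_2,
\]
and that the jump amplitudes do not increase with $\alpha$. They assume that $f$ is bounded and has left and right approximate limits everywhere, and they work with the taut string formulation of the model.

We show that this monotonicity depends neither on the total variation nor on the quadratic fidelity. Let $I:=(0,1)$. Our standing assumptions are the following.
\begin{itemize}
\item[(H1)] $\Phi\colon\R\to[0,\infty)$ is convex, $\Phi(0)=0$, and $L_\pm:=\lim_{t\to+\infty}\Phi(\pm t)/t\in(0,\infty)$.
\item[(H2)] $\psi\colon I\times\R\to[0,\infty]$ is a Borel function, convex in its second variable, and $\ell\colon BV(I)\to\R$ is linear.
\end{itemize}
The input is encoded in $\psi$ and $\ell$. The regularizer is
\[
\Rcal[u]:=\Phi(Du)(I),\qquad\text{where}\quad \Phi(Du):=\Phi(u')\Leb+L_+(D^su)^++L_-(D^su)^-.
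\]

\begin{problem}[Convex denoising]\label{prob}
Fix $g\in L^2(I)$. For $\alpha\ge0$ and $u\in BV(I)$, set
\[
\Ical_\alpha[u]:=\int_I\psi(x,u(x))\dd x-\ell(u)+\alpha\Rcal[u],
\]
and assume that $\Ical_\alpha\not\equiv+\infty$. Among the minimizers of $\Ical_\alpha$, find the one, $u_\alpha$, that is closest to $g$ in $L^2(I)$.
\end{problem}

The minimizers form a convex set, so there is at most one solution, and $g$ plays no role if the minimizer is unique. Existence is discussed in Remark~\ref{rem:scope}. To state the main result, we introduce the thresholds
\[
p_\pm:=\inf\{p\ge0:\ t\mapsto\Phi(\pm t)\text{ is affine on }[p,\infty)\}\in[0,\infty].
\]
They equal $0$ for TV, the transition slope for the Huber function, and $\infty$ for $\Phi(t)=\sqrt{1+t^2}-1$.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}. Let $0\le\alpha_1<\alpha_2$, and let $u_1$, $u_2$ solve Problem~\ref{prob} for $\alpha_1$, $\alpha_2$, respectively. Then:
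\begin{itemize}
\item[(i)] At every $x\in J_{u_2}$, the left and right limits satisfy
\[
u_1^l(x)\le u_2^l(x)<u_2^r(x)\le u_1^r(x)\quad\text{or}\quad u_1^l(x)\ge u_2^l(x)>u_2^r(x)\ge u_1^r(x).
\]
\item[(ii)] The Cantor parts satisfy $D^cu_2=D^cu_1\mres\{u_1=u_2\}$.
\item[(iii)] $u_1=u_2$ and $u_1'=u_2'$ almost everywhere in $\{u_2'>p_+\}\cup\{u_2'<-p_-\}$.
\item[(iv)] $G(Du_2)(I)\le G(Du_1)(I)$ for every function $G$ satisfying \textup{(H1)}.
\end{itemize}
In particular, $J_{u_2}\subseteq J_{u_1}$, no jump amplitude increases, and $|D^su_2|\le|D^su_1|$ as measures. If $\Phi=|\cdot|$, then $|Du_2|\le|Du_1|$ as measures.
\end{theorem}

For the quadratic fidelity and any $\Phi$, Proposition~\ref{prop:data} adds the inclusion in $J_f$. The theorem of \cite{CFFI} is therefore contained in the case $\Phi=|\cdot|$, $\psi(x,t)=\frac12|t-f(x)|^2$, $\ell=0$. The thresholds in (iii) cannot be lowered for any $\Phi$, by Proposition~\ref{prop:threshold}.

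For the ROF model itself, the inequality $|Du_2|\le|Du_1|$ can already be assembled from the literature for every $f\in L^2(I)$. By the semigroup property \cite{BCNO,Ove}, $u_2$ is the minimizer with input $u_1\in BV(I)$ and parameter $\alpha_2-\alpha_1$, and then the local estimate of \cite{BF,BCNO} applies. The main novelty of Theorem~\ref{thm:main} is that it covers general models, where the semigroup property fails. For instance, the Huber model multiplies a small input $\eps\cos(\pi x)$ by a factor $(1+c\alpha)^{-1}$. For such regularizers, the closest result is due to Grochulska and \L asica \cite{GL}, who bound $|D^su_\alpha|$ by $|D^sf|$ for the quadratic fidelity, also for vector-valued signals, which we do not consider. That estimate corresponds to $\alpha_1=0$, and does not compare two positive parameters.

For TV in finite dimensions, the fact that merged neighbors never split goes back to \cite{FHHT}; see \cite{Cri} for piecewise constant inputs and \cite{Lu} for convex losses. We are not aware of an earlier result on the monotonicity of jumps in $\alpha$ for a non-homogeneous regularizer.

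\begin{remark}\label{rem:scope}
Suppose that $\ell=0$, that $\psi(x,\cdot)$ is lower semicontinuous, and that $\psi(x,t)\ge c|t|-C$, with $c>0$, for all $x$ in a set of positive measure. Since $\Rcal$ is lower semicontinuous in $L^1$ \cite{GS}, the sublevel sets of $\Ical_\alpha$ are compact in $L^2(I)$ for $\alpha>0$, and Problem~\ref{prob} has a solution. This covers $|t-f(x)|^p$ with $f\in L^p(I)$ and $1\le p<\infty$, quantile and Kullback--Leibler fidelities, pointwise constraints, and missing data.

The term $\ell$ allows inputs that are not functions. For $F\in C([0,1])$, the choice
\[
\psi(x,t)=\tfrac12t^2,\qquad \ell(u)=F(1)u(1^-)-F(0)u(0^+)-\int_IF\dd Du
\]
gives the quadratic fidelity with the distribution $F'$ as input, for example a signal plus Gaussian white noise. Approximating $F$ uniformly by smooth functions with the same endpoint values, we get $|\ell(u)|\le\eps|Du|(I)+C_\eps\|u\|_{L^2}$ for all $\eps>0$, so the direct method applies again.
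\end{remark}

\begin{remark}
Some selection of minimizers is unavoidable. If $\Phi=|\cdot|$, $\ell=0$, and $\psi$ only imposes $u=0$ on $(0,\frac13)$ and $u=1$ on $(\frac23,1)$, then every monotone transition is a minimizer for every $\alpha$. Our selection excludes no minimizer, since any given one can be taken as $g$. Note also that, by Theorem~\ref{thm:main}, a solution that is continuous or absolutely continuous remains so for all larger parameters. Conditions for such regularity are studied in \cite{FMT}.
\end{remark}

The method also applies to weights. Let $a$ be Lipschitz and $\rho$ continuous on $[0,1]$, both positive in $I$. For $f\in L^2(I;\rho\dd x)$ and $\alpha>0$, the direct method and strict convexity give a unique minimizer $u_\alpha\in BV_\loc(I)$ of
\[
\Wcal_\alpha[u]:=\frac12\int_I\rho\,(u-f)^2\dd x+\alpha\int_Ia\dd\Phi(Du).
\]

\begin{theorem}\label{thm:weights}
If $a'/\rho$ agrees almost everywhere with a nonincreasing function, then for every $\Phi$ satisfying \textup{(H1)} and every $f$, the minimizers of $\Wcal_\alpha$ satisfy
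\[
(D^su_{\alpha_2})^\pm\le(D^su_{\alpha_1})^\pm\qquad\text{for }0<\alpha_1<\alpha_2.
\]
If this condition fails and $a>0$ on $[0,1]$, then for $\Phi=|\cdot|$ there are a step function $f$ and $0<\alpha_1<\alpha_2$ with $J_{u_{\alpha_2}}\not\subseteq J_{u_{\alpha_1}}$.
\end{theorem}

For $\rho=1$, the condition says that $a$ is concave. It was shown in \cite{HPR} that convex corners of the weight can create jumps, and a related sufficient condition on the weights appears in \cite{Min} for discrete nearly isotonic regression. Theorem~\ref{thm:weights} gives monotonicity for radial inputs in any dimension (Corollary~\ref{cor:radial}), which Jalalzai \cite{Jal} obtained for the jumps in the ROF model. Without symmetry, the restriction to one dimension is necessary.

\begin{theorem}\label{thm:dim}
Let $d\ge2$, $Q:=(-\frac12,\frac12)\times(0,1)^{d-1}$, and $0<\alpha_1<\alpha_2$. There is a piecewise smooth $f\in BV(Q)\cap L^\infty(Q)$ for which the minimizers $u_\alpha$ of $\frac12\|u-f\|_{L^2(Q)}^2+\alpha|Du|(Q)$ behave as follows: $u_{\alpha_1}$ vanishes in a neighborhood of $Q\cap\{x_1=0\}$, while $u_{\alpha_2}$ jumps at every point of $Q\cap\{x_1=0\}$.
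\end{theorem}

In contrast, jump sets decrease along the TV flow in every dimension \cite{CJN}. It is known that flat zones of ROF minimizers need not be nested \cite{Jal}, and that merged vertices can split on graphs \cite{Hoe}, but we know of no earlier example like Theorem~\ref{thm:dim}.

\subsection{Strategy of the proof}
We compare $(u_1,u_2)$ with $(u_1+h,u_2-h)$, where $h$ lies between $0$ and $u_2-u_1$. By convexity, this does not increase the sum of the fidelity terms. We let $h$ rise only where $u_2$ is so steep that $\Rcal$ charges the maximal rate $L_+$. Each unit of rise then saves at least $(\alpha_2-\alpha_1)L_+$. We let $h$ fall only where $u_2-u_1$ falls, and then each unit of descent costs at most the same amount. Since $h$ falls no more than it rises, the total energy does not increase, and this forces $h=0$.

The device refines the classical comparison with $\min\{u_1,u_2\}$ and $\max\{u_1,u_2\}$. It is akin to the conformal decompositions used in the sensitivity analysis of network flows \cite{GV}. Section~\ref{sec:exchange} contains the energy estimate and the constructions of $h$, and Section~\ref{sec:main} the proof of Theorem~\ref{thm:main}. Section~\ref{sec:weights} treats weights, and Section~\ref{sec:sharp} the counterexamples.

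\subsection{Notation and preliminaries}
Superscripts $\pm$ on numbers, functions, and measures denote positive and negative parts, while $u(0^+)$ and $u(1^-)$ are traces. We say that $h$ lies \emph{between $0$ and $w$} if $-w^-\le h\le w^+$. A function $u\in BV_\loc(I)$ has left and right limits $u^l$, $u^r$ everywhere, which differ on the countable set $J_u$. We identify $u$ with $u^r$. We write $Du=u'\Leb+D^su$, where $D^su$ is the sum of the jump part and the Cantor part $D^cu$. By \cite[Proposition~3.92]{AFP},
\begin{equation}\label{eq:locality}
v'=0\ \text{ a.e.\ in }\{v=0\}\quad\text{and}\quad|D^cv|(\{v=0\})=0\qquad\text{for all }v\in BV_\loc(I).
\end{equation}
The \emph{steep parts} of $Du$ are the nonnegative measures
\[
S_\pm u:=(D^su)^\pm+(\pm u'-p_\pm)^+\Leb,
\]
where the last term is zero if $p_\pm=\infty$.

We check inequalities between measures on densities. Finitely many Radon measures always have densities with respect to some $\vartheta=\Leb+\vartheta^s$, where $\vartheta^s\ge0$ is concentrated on a Lebesgue null set $E$. Set $(\phi,p):=(\Phi,p_+)$ at points outside $E$, and $(\phi,p):=(\Phi^\infty,0)$ at points of $E$, where $\Phi^\infty(t):=L_+t^++L_-t^-$. Then
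\begin{equation}\label{eq:density}
Du=s\,\vartheta\quad\Longrightarrow\quad\Phi(Du)=\phi(s)\,\vartheta,\qquad S_+u=(s-p)^+\vartheta.
\end{equation}
In both cases $\phi$ is convex, and its slope is at most $L_+$, with equality on $(p,\infty)$. Finally, every convex $\varphi\colon\R\to[0,\infty]$ satisfies
\begin{equation}\label{eq:convex}
\varphi(s_1+e)+\varphi(s_2-e)\le\varphi(s_1)+\varphi(s_2)\qquad\text{for $e$ between $0$ and }s_2-s_1.
\end{equation}

\section{The exchange construction}\label{sec:exchange}

We first estimate the effect of an exchange on the regularizers.

\begin{lemma}\label{lem:exchange}
Let $u_1,u_2\in BV_\loc(I)$ and $0\le\alpha_1<\alpha_2$. Let $h\in BV(I)$ satisfy $Dh=\mu-\nu$, with $0\le\mu\le S_+u_2$ and $0\le\nu\le(Du_1-Du_2)^+$. Then, as measures,
\[
\alpha_1\Phi(Du_1+Dh)+\alpha_2\Phi(Du_2-Dh)\le\alpha_1\Phi(Du_1)+\alpha_2\Phi(Du_2)-(\alpha_2-\alpha_1)L_+Dh.
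\]
\end{lemma}

\begin{proof}
Let $s_1,s_2,m,n$ be the densities of $Du_1,Du_2,\mu,\nu$, so that $0\le m\le(s_2-p)^+$ and $0\le n\le(s_1-s_2)^+$. If $m>0$, then $s_2+n-m\ge p$. Hence, in all cases,
\[
\phi(s_1-n+m)\le\phi(s_1-n)+L_+m,\qquad\phi(s_2+n-m)=\phi(s_2+n)-L_+m.
\]
By \eqref{eq:convex} with $e=-n$ and the bound on the slope of $\phi$,
\begin{align*}
\alpha_1\phi(s_1-n)+\alpha_2\phi(s_2+n)&=\alpha_1\big[\phi(s_1-n)+\phi(s_2+n)\big]+(\alpha_2-\alpha_1)\phi(s_2+n)\\
&\le\alpha_1\phi(s_1)+\alpha_2\phi(s_2)+(\alpha_2-\alpha_1)L_+n.
\end{align*}
The two displays and \eqref{eq:density} give the claim.
\end{proof}

The next lemma provides the competitor for parts (i)--(iii) of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:competitor}
Let $v\in BV_\loc(I)$, and let $\lambda\ge0$ be a Radon measure on $I$ with $\lambda(\{v^r>0\})>0$. Then there is a nonzero $h\in BV(I)$, vanishing near $0$, such that
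\[
0\le h\le\tfrac12v^+,\qquad Dh=\mu-\nu,\qquad0\le\mu\le\lambda,\qquad0\le\nu\le(Dv)^-.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} There are $0<x_0<x_1<1$ such that
\[
\eps:=\inf_{[x_0,x_1]}v>0\qquad\text{and}\qquad\lambda([x_0,x_1))>0.
\]
If $\lambda$ has an atom $x_0$ with $v(x_0)>0$, this follows from right continuity. Otherwise, since $J_v$ is countable, $\lambda$ charges the set of continuity points at which $v>0$. That set is covered by the countably many intervals $[x_0,x_1)$ with rational endpoints and $\inf_{[x_0,x_1]}v>0$, so $\lambda$ charges one of them.

\textbf{Step 2.} Let $\mu:=\theta\lambda\mres[x_0,x_1)$, with $\theta\in(0,1]$ so small that $c:=\mu(I)\le\eps$. Define
\[
k(y):=\begin{cases}\mu((0,y])&\text{if }y<x_1,\\ \min\big\{c,\ \inf_{[x_1,y]}v^+\big\}&\text{if }y\ge x_1.\end{cases}
\]
Then $0\le k\le v^+$, $k=0$ on $(0,x_0)$, and $k^l(x_1)=k(x_1)=c>0$. For $x_1\le y<t\le y'$, we have $v^+(t)\ge v^+(y)-(Dv)^-((y,y'])$. Therefore
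\[
0\le k(y)-k(y')\le(Dv)^-((y,y']).
\]
It follows that $Dk=\mu-\nu$ with $0\le\nu\le(Dv)^-$ and $\nu(I)\le c$. The function $h:=k/2$, with the measures $\mu/2$ and $\nu/2$, has the required properties.
\end{proof}

For part (iv), we need to prescribe the whole increasing part of $h$. The formula below is a variant of McShane's formula for Lipschitz extensions.

\begin{lemma}\label{lem:split}
Let $w\in BV(I)$ and $0\le\mu\le(Dw)^+$. Then there is $h\in BV(I)$ between $0$ and $w$ such that
\[
Dh=\mu-\nu,\qquad0\le\nu\le(Dw)^-,\qquad h(0^+)\le0\le h(1^-).
\]
\end{lemma}

\begin{proof}
Set $M(x):=\mu((0,x])$, $N(x):=(Dw)^-((0,x])$, and $h:=M-k$, where
\[
k(y):=\sup_{x\in I}\Big(M(x)-w^+(x)-\big(N(x)-N(y)\big)^+\Big)^+.
\]
For $y<y'$, we have $0\le k(y')-k(y)\le N(y')-N(y)$, because this holds for each function in the supremum. Thus $\nu:=Dk$ satisfies $0\le\nu\le(Dw)^-$. The signs of the traces follow from $0\le k\le\mu(I)$, and the choice $x=y$ gives $h\le w^+$.

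It remains to prove $h\ge-w^-$, that is, $k(y)\le M(y)+w^-(y)$. The terms with $x\le y$ are at most $M(y)$. For $x>y$, the required bound follows from
\[
M(x)-M(y)-\big(N(x)-N(y)\big)\le w(x)-w(y)\le w^+(x)+w^-(y).\qedhere
\]
\end{proof}

\section{Proof of the monotonicity, Theorem \ref{thm:main}}\label{sec:main}

Let $u_1,u_2$ be as in Theorem~\ref{thm:main}, and set $v:=u_2-u_1$.

\begin{lemma}\label{lem:rigid}
If $h\in BV(I)$ lies between $0$ and $v/2$, and
\begin{equation}\label{eq:noincrease}
\alpha_1\Rcal[u_1+h]+\alpha_2\Rcal[u_2-h]\le\alpha_1\Rcal[u_1]+\alpha_2\Rcal[u_2],
\end{equation}
then $h=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:convex} for $\psi(x,\cdot)$, the linearity of $\ell$, and \eqref{eq:noincrease},
\[
\Ical_{\alpha_1}[u_1+h]+\Ical_{\alpha_2}[u_2-h]\le\Ical_{\alpha_1}[u_1]+\Ical_{\alpha_2}[u_2]<\infty.
\]
Hence $u_1+h$ minimizes $\Ical_{\alpha_1}$, and $u_2-h$ minimizes $\Ical_{\alpha_2}$. Since $u_1$ and $u_2$ are the minimizers closest to $g$, and $hv\ge2h^2$, we obtain
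\begin{align*}
0&\le\|u_1+h-g\|_{L^2}^2+\|u_2-h-g\|_{L^2}^2-\|u_1-g\|_{L^2}^2-\|u_2-g\|_{L^2}^2\\
&=2\int_Ih(h-v)\dd x\le-2\int_Ih^2\dd x.\qedhere
\end{align*}
\end{proof}

We can now show that $u_2$ is steep only where its graph meets or crosses that of $u_1$.

\begin{proposition}\label{prop:contact}
The measure $S_+u_2$ is concentrated on $\{v^r\le0\le v^l\}$, and $S_-u_2$ is concentrated on $\{v^l\le0\le v^r\}$.
\end{proposition}

\begin{proof}
Suppose that $S_+u_2(\{v^r>0\})>0$, and let $h$ be given by Lemma~\ref{lem:competitor} with $\lambda=S_+u_2$. Since $(Dv)^-=(Du_1-Du_2)^+$ and $Dh(I)=h(1^-)\ge0$, Lemma~\ref{lem:exchange} yields \eqref{eq:noincrease}. Lemma~\ref{lem:rigid} gives $h=0$, a contradiction. Thus $v^r\le0$ holds $S_+u_2$-almost everywhere.

The map $u\mapsto-u(1-\cdot)$ transforms Problem~\ref{prob} into a problem of the same form with the same $\Phi$. It reflects the measure $S_+u_2$, and it turns $v^r$ into $-v^l(1-\cdot)$. Hence $v^l\ge0$ holds $S_+u_2$-almost everywhere. The statement on $S_-u_2$ follows by applying the map $u\mapsto-u$, which replaces $\Phi$ by $\Phi(-\,\cdot)$.
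\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1.} We prove (i)--(iii). An upward jump of $u_2$ is an atom of $S_+u_2$, and a downward jump is an atom of $S_-u_2$. So (i) follows from Proposition~\ref{prop:contact}. The two sets in that proposition are contained in $\{v=0\}\cup J_v$, and $J_v$ is countable. Therefore $D^cu_2$ is concentrated on $\{v=0\}$, and $v=0$ almost everywhere in $\{u_2'>p_+\}\cup\{u_2'<-p_-\}$. Now (ii) and (iii) follow from \eqref{eq:locality}. The final assertions of the theorem are consequences of (i)--(iii).

\textbf{Step 2.} We construct a competitor for (iv). Any $G$ satisfying (H1) can be written as
\[
G(t)=\int_{[0,\infty)}(t-q)^+\dd\pi_+(q)+\int_{[0,\infty)}(-t-q)^+\dd\pi_-(q)
\]
with finite measures $\pi_\pm\ge0$. Fix $q\ge0$, and set
\[
\lambda_i:=Du_i-q\Leb,\qquad\eta:=\lambda_2^+-\lambda_1^+,\qquad\tau:=\lambda_2^--\lambda_1^-.
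\]
By Fubini's theorem and the symmetry $u\mapsto-u$, it suffices to prove that $\eta(I)\le0$. The densities of $\eta$ and $-\tau$ have the same sign as that of $Dv=\eta-\tau$, or vanish. Hence
\[
(Dv)^+=\eta^++\tau^-,\qquad(Dv)^-=\eta^-+\tau^+.
\]
Lemma~\ref{lem:split}, with $w=v$ and $\mu=\eta^+$, gives $h_1$ between $0$ and $v$ such that
\[
Dh_1=\eta^+-\nu_1-\nu_2,\qquad0\le\nu_1\le\eta^-,\qquad0\le\nu_2\le\tau^+,\qquad h_1(0^+)\le0\le h_1(1^-).
\]
The measures $\eta^+$ and $\nu_1+\nu_2$ are mutually singular. We may thus apply the lemma again, with $w=-h_1$ and $\mu=\nu_1$. This gives $h_2$ between $0$ and $-h_1$ such that
\[
Dh_2=\nu_1-\nu_3,\qquad0\le\nu_3\le\eta^+,\qquad h_2(0^+)\le0\le h_2(1^-).
\]
Because $h_1h_2\le0$ and $|h_2|\le|h_1|$, both traces of $h_2$ vanish, and so $\nu_3(I)=\nu_1(I)$. The function $h:=(h_1+h_2)/2$ lies between $0$ and $v/2$, and
\begin{equation}\label{eq:Dh}
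2Dh=(\eta^+-\nu_3)-\nu_2,\qquad 2Dh(I)=Dh_1(I)\ge0.
\end{equation}

\textbf{Step 3.} We conclude the proof of (iv). Let $s_1,s_2,e$ be the densities of $Du_1,Du_2,Dh$, as in \eqref{eq:density}, and let $\bar q$ be that of $q\Leb$, which is $q$ outside $E$ and $0$ on $E$. The right derivative $\xi$ of $\Phi$ at $q$ belongs to $[0,L_+]$, so it is a subgradient of $\phi$ at $\bar q$ in both cases. Since $-\tau^+\le Dh\le\eta^+$, the number $e$ lies between $0$ and $s_2-s_1$, and also between $0$ and $s_2-\bar q$. The latter implies $\phi(s_2-e)\le\phi(s_2)-\xi e$. Together with \eqref{eq:convex}, this gives
\[
\alpha_1\phi(s_1+e)+\alpha_2\phi(s_2-e)\le\alpha_1\phi(s_1)+\alpha_2\phi(s_2)-(\alpha_2-\alpha_1)\xi e.
\]
Integrating and using $Dh(I)\ge0$, we get \eqref{eq:noincrease}. Hence $h=0$ by Lemma~\ref{lem:rigid}. By \eqref{eq:Dh} and mutual singularity, $\eta^+=\nu_3$. Therefore $\eta^+(I)=\nu_1(I)\le\eta^-(I)$, as required.
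\end{proof}

We finally relate the jumps of the solution to those of an input that need not belong to $BV(I)$.

\begin{proposition}\label{prop:data}
Let $f\in L^2(I)$, $\psi(x,t)=\frac12|t-f(x)|^2$, $\ell=0$, and $\alpha>0$. At every upward jump $x$ of $u_\alpha$,
\[
\limsup_{r\to0^+}\frac1r\int_{x-r}^xf\dd y\le u_\alpha^l(x)<u_\alpha^r(x)\le\liminf_{r\to0^+}\frac1r\int_x^{x+r}f\dd y.
\]
At downward jumps, the same holds for $-f$ and $-u_\alpha$. In particular, if the one-sided averages of $f$ converge at every point, then $J_{u_\alpha}$ is contained in the set $J_f$ where their two limits differ.
\end{proposition}

\begin{proof}
Let $0<r<\min\{x,1-x\}$, and let $\eps>0$ be smaller than the jump. Replacing $u_\alpha$ by $u_\alpha-\eps\one_{[x,x+r)}$ lowers $\Phi(Du_\alpha)$ by $L_+\eps$ at $x$, and raises it by at most $L_+\eps$ at $x+r$. So the fidelity cannot decrease, and letting $\eps\to0$ gives $\int_x^{x+r}(u_\alpha-f)\dd y\le0$. Likewise, the competitor $u_\alpha+\eps\one_{[x-r,x)}$ gives $\int_{x-r}^x(u_\alpha-f)\dd y\ge0$. We divide by $r$ and let $r\to0$. Downward jumps are handled by the map $u\mapsto-u$.
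\end{proof}

\section{Weights and radial inputs}\label{sec:weights}

Our explicit minimizers will be certified by the following standard criterion.

\begin{lemma}\label{lem:calib}
Let $\Omega\subset\R^d$ be a bounded open box, $b\in C(\overline\Omega)$ positive, $f\in L^2(\Omega)$, and $u\in BV(\Omega)\cap L^2(\Omega)$. Let $z\colon\overline\Omega\to\R^d$ be Lipschitz, with zero normal component on $\partial\Omega$, and suppose that
\[
\dive z=u-f,\qquad|z|\le b,\qquad z\cdot Du=b|Du|.
\]
Then $u$ is the unique minimizer of $w\mapsto\frac12\|w-f\|_{L^2}^2+\int_\Omega b\dd|Dw|$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int_\Omega b\dd|Dw|\ge-\int_\Omega w(u-f)\dd x$, with equality for $w=u$. So the energy of $w$ exceeds that of $u$ by at least $\frac12\|w-u\|_{L^2}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
\textbf{Step 1.} Assume that $\kappa:=a'/\rho$ is nonincreasing. Write $u_i:=u_{\alpha_i}$, and now set
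\[
v:=u_2-u_1-(\alpha_2-\alpha_1)L_+\kappa\in BV_\loc(I).
\]
Then $Dv\ge Du_2-Du_1$, and so $(Dv)^-\le(Du_1-Du_2)^+$. Suppose that $S_+u_2(\{v^r>0\})>0$, and take $h$ from Lemma~\ref{lem:competitor} with $\lambda=S_+u_2$. We have
\[
\int_Ia\dd Dh=a(1)h(1^-)-\int_Ia'h\dd x\ge-\int_I\rho\kappa h\dd x.
\]
Integrating the inequality of Lemma~\ref{lem:exchange} against $a$, and expanding the squares, we find
\begin{align*}
&\Wcal_{\alpha_1}[u_1+h]+\Wcal_{\alpha_2}[u_2-h]-\Wcal_{\alpha_1}[u_1]-\Wcal_{\alpha_2}[u_2]\\
&\qquad\le\int_I\rho h\big(h+u_1-u_2+(\alpha_2-\alpha_1)L_+\kappa\big)\dd x=\int_I\rho h(h-v)\dd x\le-\int_I\rho h^2\dd x<0.
\end{align*}
This contradicts minimality. The map $u\mapsto-u(1-\cdot)$ replaces $\kappa$ by the nonincreasing function $-\kappa(1-\cdot)$, and $v$ by $-v(1-\cdot)$. We conclude that $S_+u_2$ is concentrated on $Z:=\{v^r\le0\le v^l\}$.

The jumps of $v$ in $Z$ are downward, and $v=0$ on $Z\setminus J_v$. By \eqref{eq:locality}, $Dv\mres Z\le0$, whence $Du_2\mres Z\le Du_1\mres Z$. By \eqref{eq:density}, it follows that $S_+u_2=S_+u_2\mres Z\le S_+u_1$. Taking singular parts, and then applying the map $u\mapsto-u$, proves the first assertion.

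\textbf{Step 2.} Assume that the condition fails, that $a>0$ on $[0,1]$, and that $\Phi=|\cdot|$. In the variable $t=\int_0^x\rho\in(0,T)$, the fidelity has weight one. The total variation has a weight $b$ that is continuous and positive on $[0,T]$ and locally Lipschitz in $(0,T)$. Since $b'(t)=a'(x)/\rho(x)$, it is not concave. Hence there are $0<t_1<t_2<t_3<T$ such that the piecewise affine interpolant $\zeta$ of the values
\[
\zeta(0)=\zeta(T)=0,\qquad\zeta(t_j)=b(t_j)\quad(j=1,2,3)
\]
has a derivative that jumps upward at $t_2$.

Let $r(t):=\min_j|t-t_j|$ and $z(t):=\max_j\big(b(t_j)-K|t-t_j|\big)^+$. For large $K$, the three tents have disjoint supports in $(0,T)$, and there are $c,C>0$ with $b-z\ge cr$ and $\zeta-b\le Cr$. Thus, for $0\le\delta\le c/C$,
\[
0\le z+\delta\zeta\le(1+\delta)b,\qquad\text{with equality on the right at }t_1,t_2,t_3.
\]
Set $u:=\one_{[t_1,T)}+\one_{[t_3,T)}$ and $f:=u-z'$. For small $\delta\ge0$, the derivative of $u+\delta\zeta'$ is a nonnegative measure concentrated on $\{t_1,t_2,t_3\}$. By Lemma~\ref{lem:calib} with the field $z+\delta\zeta$, this function is the minimizer for $\alpha=1+\delta$. It jumps at $t_2$ if $\delta>0$, but not if $\delta=0$.
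\end{proof}

\begin{corollary}\label{cor:radial}
Let $B$ be the unit ball of $\R^d$, $d\ge2$, let $f\in L^2(B)$ be radial, and let $\Phi$ be even and satisfy \textup{(H1)}. The minimizers $u_\alpha\in BV(B)\cap L^2(B)$ of
\[
\frac12\int_B(u-f)^2\dd x+\alpha\int_B\Phi(|\nabla u|)\dd x+\alpha L_+|D^su|(B)
\]
satisfy $|D^su_{\alpha_2}|\le|D^su_{\alpha_1}|$ as measures for $0<\alpha_1<\alpha_2$.
\end{corollary}

\begin{proof}
By uniqueness, $u_\alpha(x)=U_\alpha(|x|)$ with $U_\alpha\in BV_\loc(I)$. Derivatives of $BV(B)$ functions do not charge the origin. So the energy of a radial function is a constant multiple of $\Wcal_\alpha$ evaluated at its profile, with $a(r)=\rho(r)=r^{d-1}$. The function $a'/\rho=(d-1)/r$ is decreasing. For every $h\in BV(I)$ we have $h(|\cdot|)\in BV(B)\cap L^\infty(B)$, and so $\Wcal_\alpha[U_\alpha]\le\Wcal_\alpha[U_\alpha+h]$. This is the only minimality used in Step~1 above. Hence $|D^sU_{\alpha_2}|\le|D^sU_{\alpha_1}|$, which is the claim in polar coordinates.
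\end{proof}

\section{Optimality of the results}\label{sec:sharp}

We first show that, below the threshold $p_+$, slopes can grow with $\alpha$. The case of $p_-$ is symmetric.

\begin{proposition}\label{prop:threshold}
Let $\Phi$ satisfy \textup{(H1)}, and let $0\le q<p_+$. Take $f=\one_{[1/2,1)}$, $\psi(x,t)=\frac12|t-f(x)|^2$, and $\ell=0$. Then there are $0<\alpha_1<\alpha_2$ such that $u_{\alpha_2}'>\max\{u_{\alpha_1}',q\}$ on a set of positive measure.
\end{proposition}

\begin{proof}
Since $u_0=f$, Theorem~\ref{thm:main} shows that $D^su_\alpha$ is concentrated at $\frac12$ and that $|Du_\alpha|(I)\le1$. Comparison of the energy with that of $f$ gives $u_\alpha\to f$ in $L^2$ as $\alpha\to0$. By lower semicontinuity, the mass of $|Du_\alpha|$ in any neighborhood of $\frac12$ tends to $1$. Hence $u_\alpha'\to0$ in measure.

Suppose that the claim is false. Letting $\alpha_1\to0$, we get $u_\alpha'\le q$ almost everywhere for every $\alpha>0$. Some $u_\alpha$ with $\alpha>0$ jumps upward at $\frac12$, since otherwise $Du_\alpha\le q\Leb$ for all $\alpha>0$, and in the limit $Df\le q\Leb$. For this $\alpha$ and small $r>0$, consider
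\[
w(x):=u_\alpha(x)-\big(\tfrac12+r-x\big)\one_{[1/2,\,1/2+r)}(x).
\]
The fidelity changes by $O(r^2)$, whereas $\Rcal[w]-\Rcal[u_\alpha]\le r\big(\Phi(q+1)-\Phi(q)-L_+\big)$ by convexity. The last factor is negative because $q<p_+$. This contradicts minimality for small $r$.
\end{proof}

\begin{remark}
The convexity of $\psi$ cannot be dropped. Let $\Phi=|\cdot|$ and $\ell=0$. On the four quarters of $I$, let $\psi(x,\cdot)$ be finite only on $\{0\}$, $\{0,2\}$, $\{1,2\}$, and $\{1\}$, respectively. Let its finite values be $4$ on the two middle quarters when $t\ne2$, and $0$ otherwise. An admissible function that takes the value $2$ has energy at least $3\alpha$, with equality only if its values on the quarters are $(0,2,2,1)$. The only other admissible function is $(0,0,1,1)$, with energy $2+\alpha$. So a jump appears at $\frac12$ when $\alpha$ exceeds $1$.
\end{remark}

We end with the example in higher dimensions. It places a flat interface between two slightly longer curved ones, which imitates a weight that is not concave.

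\begin{proof}[Proof of Theorem~\ref{thm:dim}]
We verify the hypotheses of Lemma~\ref{lem:calib} for $d=2$, with coordinates $(x,y)$. For $d>2$, all objects are taken independent of the other variables, and the additional components of the vector field are zero. We first work in $\{x>0\}$.

\textbf{Step 1.} We construct a field with piecewise constant divergence. For $0<\eps<\frac1{16}$, set
\[
\gamma(y):=\tfrac14+\eps\cos(\pi y),\qquad j:=\sqrt{1+(\gamma')^2},\qquad P:=\int_0^1j\dd y>1,\qquad n:=\frac{(1,-\gamma')}{j}.
\]
The curve $\Gamma:=\{x=\gamma(y)\}$ has unit normal $n$, and separates $A_1:=\{0<x<\gamma(y)\}$ from $A_2:=\{\gamma(y)<x<\frac12\}$. The affine functions
\[
k_1(x):=1+4(P-1)x,\qquad k_2(x):=P(2-4x)
\]
satisfy $\int_0^1k_i(\gamma)\dd y=k_i(\frac14)=P$. Fix $\omega\in C_c^\infty(0,\frac12)$ with $\omega=1$ on $[\frac18,\frac38]$, and define
\begin{gather*}
\chi_i(x,y):=\omega(x)\bigg[\int_0^y\big(j-k_i(\gamma)\big)\dd t+(x-\gamma(y))\frac{\gamma'(y)}{j(y)}\bigg],\\
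\zeta:=\big(k_i(x)+\partial_y\chi_i,\,-\partial_x\chi_i\big)\quad\text{in }A_i.
\end{gather*}
On $\Gamma$, we have $\partial_x\chi_i=\gamma'/j$ and $\partial_y\chi_i=1/j-k_i(\gamma)$. So $\zeta=n$ on $\Gamma$ from both sides, and $\zeta$ is Lipschitz. Moreover, $\zeta=(1,0)$ for $x=0$, and $\zeta=0$ for $x=\frac12$. For $y\in\{0,1\}$, the functions $\chi_i$ vanish, and hence so does the second component of $\zeta$. Finally,
\[
\dive\zeta=4(P-1)\ \text{ in }A_1,\qquad\dive\zeta=-4P\ \text{ in }A_2.
\]

\textbf{Step 2.} We estimate $|\zeta|$. Below, $C$ denotes constants independent of $\eps$. The quantities $P-1$, $|n-(1,0)|$, and $\|\chi_i\|_{C^2}$ are at most $C\eps$. Thus $|\partial_x\zeta|\le C\eps$ in $A_1$, and $|\partial_x\zeta+4n|\le C\eps$ in $A_2$. Integrating in $x$ from $\{x=0\}$ or from $\Gamma$, we obtain
\[
|\zeta|\le1+C\eps\min\{x,\gamma-x\}\ \text{ in }A_1,\qquad|\zeta|\le|1-4(x-\gamma)|+C\eps(x-\gamma)\ \text{ in }A_2.
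\]
Let $\sigma(x,y):=x\,|x-\gamma(y)|\in[0,1]$. Since $\frac18\le\gamma\le\frac38$, both bounds imply $|\zeta|\le1+C\eps\sigma$. With this constant, we fix $\eps$ such that $C\eps\alpha_2\le\alpha_1$. For $\alpha\in[\alpha_1,\alpha_2]$, the Lipschitz field $z_\alpha:=(\alpha-\alpha_1\sigma)\zeta$ then satisfies
\[
|z_\alpha|\le(\alpha-\alpha_1\sigma)(1+C\eps\sigma)\le\alpha-(\alpha_1-C\eps\alpha_2)\sigma\le\alpha.
\]
It equals $\alpha n$ on $\Gamma$, and $(\alpha,0)$ on $\{x=0\}$.

\textbf{Step 3.} We identify the minimizers. For $\alpha\in[\alpha_1,\alpha_2]$, set
\[
u_\alpha:=8P\alpha_2\one_{A_2}+(\alpha-\alpha_1)\dive\zeta,\qquad f:=u_{\alpha_1}-\dive z_{\alpha_1}.
\]
Then $f$ is smooth up to the boundary in each $A_i$, and $\dive z_\alpha=u_\alpha-f$. The function $u_\alpha$ equals $4(P-1)(\alpha-\alpha_1)\ge0$ in $A_1$, and a larger constant in $A_2$.

Extend $u_\alpha$, $f$, and the second component of $z_\alpha$ to $Q$ as odd functions of $x$, and the first component of $z_\alpha$ as an even function. The extended field is Lipschitz, has zero normal component on $\partial Q$, and still satisfies $\dive z_\alpha=u_\alpha-f$. The measure $Du_\alpha$ is concentrated on $\{x=0\}$, on $\Gamma$, and on the mirror image of $\Gamma$. On each of these curves, $z_\alpha/\alpha$ is the unit normal pointing to the right, and $u_\alpha$ does not decrease in that direction. Hence $z_\alpha\cdot Du_\alpha=\alpha|Du_\alpha|$, and $u_\alpha$ is the minimizer by Lemma~\ref{lem:calib}.

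In particular, $u_{\alpha_1}=0$ in $\{|x|<\gamma(y)\}$, while $u_{\alpha_2}$ jumps across $\{x=0\}$ by $8(P-1)(\alpha_2-\alpha_1)>0$.
\end{proof}

\end{document}
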